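# Linear Shuffling with $m$ Row Blocks Has Limiting Multicasting Gain $\mu(1-\mu)m^2$ in Map-Shuffle-Reduce Systems with Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concatenated schemes for distributed matrix multiplication combine a Maximum Distance Separable (MDS) code with repetition, and draw their multicasting gain from the repetition. This requires cutting the stored matrix into many row blocks. This paper fixes the number $m$ of blocks, lets each server store $\mu m$ coded blocks, and considers shuffles that are linear over the field of the computation. In this setting, a scheme that works with every outer MDS code, such as that of Zhang and Simeone, has gain at most $\mu m$. In contrast, a random MDS code with no repetition is shown to achieve, for large fields and enough input vectors, a gain that tends to $s=\mu(1-\mu)m^2$ as the number $q$ of non-straggling servers grows. No storage code allows a linear shuffle to exceed $s$. Moreover, if $(1-\mu)m\ge2$, the optimal linear gain falls short of $s$ by $\Theta(q^{-1/s})$, with constants that depend only on $m$.

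## I. Introduction

Suppose that $K$ servers have to compute $\mathbf Y=\mathbf A\mathbf X$. Every server knows $\mathbf X$, but has room for only a fraction $\mu$ of $\mathbf A$. The matrix $\mathbf A$ is therefore cut into $m$ row blocks, and each server stores $\mu m$ linear combinations of them. With a suitable code, the job can be finished without waiting for the slowest servers [1].

Under the map-shuffle-reduce framework [2], [3], each server first multiplies its stored rows by $\mathbf X$ to obtain Intermediate Values (IVs). The $q$ fastest servers then multicast functions of their IVs, until each column of $\mathbf Y$ can be decoded by one of them. A larger $q$ costs latency but can save communication. The factor saved with respect to unicast transmission is the *multicasting gain*.

Li, Maddah-Ali and Avestimehr [3] obtained such a gain by concatenating an MDS code with a repetition code. Zhang and Simeone [4] increased it by moving redundancy from the first code to the second. These schemes need a number of blocks that grows quickly with $K$. The resulting decoding cost is addressed in [5], and ways to use fewer blocks in related computing and caching problems are given in [6]–[8]. The constructions of [8] use coded storage, with a gain that is logarithmic in $m$ at fixed $\mu$. Classical caching schemes have recently been embedded in Reed–Muller codes in order to tolerate offline users [9]. Gains from generic side information were found by Yao and Jafar [10], for a central transmitter and generic demands, through interference alignment over a subfield.

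This paper determines how far the gain of [4] can be improved by linear shuffling when $m$ is fixed and the number of servers grows. If only the MDS property of the outer code is used, the gain cannot exceed $\mu m$. We are not aware of an earlier linear scheme for this model that passes that value. The true limit turns out to be $s=\mu(1-\mu)m^2$, and it is approached by giving *all* of the redundancy to a random MDS code. When each server misses at least two blocks, we also prove that the rate of convergence $q^{-1/s}$ of this scheme is optimal among all storage codes and linear shuffles. These results do not determine the trade-off for unbounded $m$.

In the proposed shuffle, the servers broadcast values of one polynomial and decode from its partial derivatives. Derivatives were used earlier to save communication in private information retrieval [11]. The converse adapts Petridis's proof of Plünnecke's inequality [12], whose version for dimensions appears in [13], and the minimal-degree argument for the joints problem [14], [15].

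Section II sets up the model and recalls the concatenated scheme. Section III gives an example, states the results, and proves them. Section IV lists open questions.

**Notation:** We write $[P]=\{1,\dots,P\}$, and $\delta_{ab}$ for the Kronecker delta. The $(a,b)$ entry of a matrix $\mathbf R$ is $\mathbf R(a,b)$. Derivatives of polynomials are formal. A list of points is *unisolvent* for a space of polynomials if every assignment of values at these points is taken by exactly one member of the space.

## II. System Model and Background

### A. System Model

We use the model of [4]. Let $\mathbb F=\mathbb F_{2^T}$, $\mathbf A\in\mathbb F^{m\times n}$ and $\mathbf X\in\mathbb F^{n\times N}$. Assume that $0<\mu<1$ and that $\mu m$ is an integer, and define
$$v=\mu m,\qquad d=(1-\mu)m,\qquad s=vd .$$

*Map phase:* Server $k$ stores $\mathbf G_k\mathbf A$, where $\mathbf G_k\in\mathbb F^{v\times m}$, and computes the IVs $\mathbf G_k\mathbf Y$. The first $q\ge1/\mu$ servers to finish form the set $\mathcal Q$, which can be any $q$-subset of $[K]$. The average latency does not depend on the matrices $\mathbf G_k$. For the shifted exponential model of [3], it is
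$$D(q)=\mu N\Big(1+\sum_{i=K-q+1}^{K}\frac1i\Big).$$

*Shuffling phase:* Each column $\mathbf y_i$ of $\mathbf Y$ is assigned to a server in $\mathcal Q$, called its reducer. The servers in $\mathcal Q$ multicast a total of $t$ symbols of $\mathbb F$.

*Reduce phase:* Each reducer decodes its columns from its IVs and the multicast symbols.

A policy is *linear* if all multicast symbols and decoded entries are $\mathbb F$-linear functions of the quantities from which they are computed. The coefficients may depend on the code and on $\mathcal Q$, but not on $\mathbf A$ or $\mathbf X$. The products $\mathbf A\mathbf X$ span $\mathbb F^{m\times N}$, so a linear policy decodes correctly for every matrix $\mathbf Y$.

*Performance criteria:* With $t$ taken for the worst set $\mathcal Q$, the communication load is $L(q)=t/m$. Unicast transmission with an MDS code uses $Nd$ symbols, so the multicasting gain is
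$$g=\frac{Nd}{t}=\frac{N(1-\mu)}{L(q)} .$$
For given $K$, $m$ and $\mu$, let $g^*(q)$ be the supremum of $g$ over $N$, $T$, all storage codes and all linear policies.

**Remark 1.** If $\mathbf A$ has $mw$ rows and is encoded in $m$ blocks of $w$ rows, each output column is equivalent to $w$ columns of length $m$. All gains below therefore apply with $m$ read as the number of blocks, and the upper bounds allow shuffles that mix the rows within a block.

### B. Background

The scheme of [4] encodes $\mathbf A$ with an $(r_1m,m)$ MDS code and places one batch of coded rows on each set of $r_2$ servers, where $r_1r_2\le K\mu$. The scheme of [3] is the choice $r_1=K/q$, $r_2=\lfloor q\mu\rfloor$. The multicast symbols are sums of IVs, and a receiver cancels those IVs whose rows it also stores.

These policies are linear, and their load is the same for every outer MDS code. Their gain is at most $r_2$, and they require $v\ge\binom{K-1}{r_2-1}$. In particular, they offer no gain when $v<K-1$.

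## III. Improved Shuffling Scheme Based on Polynomial Interpolation

We take $r_2=1$ and use the *random code*, in which all entries of $\mathbf G_1,\dots,\mathbf G_K$ are independent and uniform on $\mathbb F$. A property holds *with high probability* if its probability tends to one as $T\to\infty$, with $K$ and $m$ fixed. An example comes first, followed by the results, the general scheme and the upper bounds.

### A. Illustrative Example

Let $m=N=4$, $\mu=1/4$ and $q=10$, with any $K\ge10$. Label the non-straggling servers $1,\dots,10$.

*Map phase:* Server $k$ stores a single row $\mathbf g_k\mathbf A$ and computes $\mathbf g_k\mathbf Y$.

*Shuffling phase:* Column $\mathbf y_i$ is assigned to server $i$, for $i\in[4]$. Define
$$\mathbf W=\mathbf Y\,[\mathbf g_1^{\mathsf T}\ \mathbf g_2^{\mathsf T}\ \mathbf g_3^{\mathsf T}\ \mathbf g_4^{\mathsf T}]^{-1},$$
so that $\mathbf W\mathbf g_i^{\mathsf T}=\mathbf y_i$. Server $k$ obtains $\mathbf g_k\mathbf W$ from its IVs and multicasts the single symbol $\mathbf g_k\mathbf W\mathbf g_k^{\mathsf T}$.

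*Reduce phase:* The quadratic form $f(\mathbf z)=\mathbf z\mathbf W\mathbf z^{\mathsf T}$ has ten coefficients. With high probability the ten symbols determine them, and hence determine $\mathbf W+\mathbf W^{\mathsf T}$. Server $i$ computes
$$\mathbf y_i=(\mathbf W+\mathbf W^{\mathsf T})\mathbf g_i^{\mathsf T}-(\mathbf g_i\mathbf W)^{\mathsf T}.$$
The first term is the gradient of $f$ at $\mathbf g_i$, and the second is known locally.

The shuffle uses 10 symbols, whereas unicast uses 12.

**Remark 2.** No two servers share a row in this example. The choice of the MDS code also matters. For Reed–Solomon rows $(1,\alpha,\alpha^2,\alpha^3)$, the form $f$ becomes a polynomial of degree at most six in $\alpha$, and at most seven of the ten symbols are independent.

### B. Main Results

The first proposition limits the approach of [3] and [4].

**Proposition 1.** Suppose that the storage is uncoded, or that every row of every $\mathbf G_k$ is a Reed–Solomon row $(1,\alpha,\dots,\alpha^{m-1})$, with any pattern of repetitions. Then every linear policy has $g\le v$.

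*Proof:* See Section III-D.

The bound $g\le\mu m$ thus applies to every linear scheme that guarantees its load for an arbitrary outer MDS code, whatever its rates $r_1$ and $r_2$. The random code does better.

**Proposition 2.** Let $j\ge1$ be an integer, let $M=\binom{d+j}{d}^{v}$, and suppose that $K\ge q\ge M$. Let $N$ be a multiple of $N_0=vMj/(j+d)$. With high probability, the random code is a $(Kv,m)$ MDS code and admits, for every $\mathcal Q$, a linear shuffle with gain
$$g=s\,\frac{j}{j+d}. \tag{1}$$

*Proof:* See Section III-C.

The next bound holds for every storage code and every assignment of the columns, even without stragglers.

**Proposition 3.** Every linear policy has $g\le s$, that is, $L(q)\ge N/(\mu m^2)$. If $d\ge2$ and $j$ is a positive integer with $q<\binom{s+j}{s}$, then
$$g\le s\Big(1-\frac1{6vs^2j}\Big). \tag{2}$$

*Proof:* See Section III-D.

Together, these propositions give the limiting gain and the rate at which it is approached.

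**Corollary 1.** If $d\ge2$, then for all $K\ge q\ge1/\mu$,
$$\frac{q^{-1/s}}{6vs^3}\;\le\;1-\frac{g^*(q)}{s}\;\le\;5\,q^{-1/s}. \tag{3}$$

*Proof:* For the left inequality, apply (2) with $j=\lfloor sq^{1/s}\rfloor$. This is allowed because $\binom{s+j}{s}\ge(1+j/s)^s>q$.

The right inequality is trivial if $q<(d+1)^v$, since then $q^{1/s}<2$. Otherwise, let $j\ge1$ be the largest integer allowed in Proposition 2. Then
$$q<\binom{d+j+1}{d}^v\le\Big(\frac{e(d+j+1)}{d}\Big)^s,$$
and so $d/(d+j)\le\frac32\,d/(d+j+1)<5q^{-1/s}$. Now use (1). ∎

**Remark 3.** The gain (1) exceeds the bound of Proposition 1 as soon as $(j-1)(d-1)>1$, and the ratio tends to $(1-\mu)m$. The code does not depend on $q$, so one stored code serves every latency, including the smallest feasible one, $D(\lceil1/\mu\rceil)$. The condition $d\ge2$ in (2) is necessary: for $d=1$ and $q=K=m$, the scheme of [2] already has gain $m-1=s$.

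Table I gives a numerical comparison for $K=100$, $N=840$, $\mu=1/4$ and $m=4$. For these parameters, Proposition 3 gives $L(q)\ge210$. The concatenated scheme would need $m\ge396$ blocks to use any repetition.

**Table I.** Latency and load with four row blocks.

| $q$ | 10 | 20 | 35 | 56 | 84 |
|---|---|---|---|---|---|
| Latency $D(q)$, rounded | 232 | 257 | 300 | 381 | 589 |
| Reed–Solomon code, best linear shuffle | 630 | 630 | 630 | 630 | 630 |
| Random code, Proposition 2 | 525 | 420 | 367.5 | 336 | 315 |

The number of servers in Proposition 2 is at least exponential in $v$. The same idea also gives a gain with a number of servers that does not depend on $m$.

**Proposition 4.** Let $j\in[v]$ and $K\ge q\ge(9/\mu)^j$, and let $N$ be a multiple of $\binom{m+j-2}{j-1}$. With high probability, the random code admits, for every $\mathcal Q$, a linear shuffle with gain
$$g=\frac{dj}{m+j-1}\ge\frac{(1-\mu)j}{2}.$$

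*Proof:* See Section III-C.

**Remark 4.** For fixed $\mu$ and large $m$, the random code therefore has a gain of at least order $\log q$, although [3] uses this code only with unicast. When $m$ is allowed to be exponential in $K$, repetition gives more than Proposition 4 guarantees. For instance, it gives $K\mu$ when $q=K$ and $K\mu$ is an integer.

### C. General Scheme and Proofs of Propositions 2 and 4

Let $\mathbf Z$ be a $v\times d$ matrix of variables. Let $\mathcal P$ be the space of polynomials that have total degree at most $j$ in each row of $\mathbf Z$. For $a\in[v]$, let $\mathcal P_a\subset\mathcal P$ consist of those with degree at most $j-1$ in row $a$. Then
$$\dim\mathcal P=M,\qquad \dim\mathcal P_a=M':=\frac{Mj}{j+d}.$$

*Map phase:* With high probability, any $m$ stored rows are independent, and the first $v$ columns of every $\mathbf G_k$ are invertible. Each server can then transform its IVs locally, so we may write $\mathbf G_k=[\mathbf I\ \ \mathbf Z_k]$. Conditioned on the invertibility of these columns, the matrices $\mathbf Z_k$ are independent and uniform.

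Consider the determinant formed by evaluating $l$ distinct monomials at $l$ independent matrices of variables. It is a nonzero polynomial, because different permutations contribute different monomials. The Schwartz–Zippel lemma and a union bound show that, with high probability, any $M$ of the $\mathbf Z_k$ are unisolvent for $\mathcal P$, and any $M'$ of them are unisolvent for every $\mathcal P_a$.

*Shuffling phase:* Label the servers in $\mathcal Q$ as $1,\dots,q$ in any order. The columns are processed in batches of $N_0=vM'$. Name the columns of a batch $\mathbf y_{k,a}$, for $k\in[M']$ and $a\in[v]$, and assign $\mathbf y_{k,a}$ to server $k$.

Choose $\ell_{k,a}\in\mathcal P_a$ with $\ell_{k,a}(\mathbf Z_{k'})=\delta_{kk'}$ for all $k'\in[M']$. Let $\mathbf c_a(\mathbf Z)$ be row $a$ of $[\mathbf I\ \ \mathbf Z]$, and define
$$f(\mathbf Z)=\sum_{k=1}^{M'}\sum_{a=1}^{v}\ell_{k,a}(\mathbf Z)\,\mathbf c_a(\mathbf Z)\,\mathbf y_{k,a}.$$
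The vector $\mathbf c_a(\mathbf Z)$ is affine in row $a$ and does not involve the other rows, so $f\in\mathcal P$. The value $f(\mathbf Z_k)$ is a linear combination of the IVs of server $k$. Each server $k\in[M]$ multicasts this one symbol.

*Reduce phase:* Every server recovers $f$ by interpolation. For $k\in[M']$, $a\in[v]$ and $b\in[d]$, the product rule gives
$$\frac{\partial f}{\partial \mathbf Z(a,b)}(\mathbf Z_k)=\mathbf y_{k,a}(v+b)+\sum_{k',a'}\frac{\partial\ell_{k',a'}}{\partial \mathbf Z(a,b)}(\mathbf Z_k)\;\mathbf c_{a'}(\mathbf Z_k)\,\mathbf y_{k',a'} .$$
Each product $\mathbf c_{a'}(\mathbf Z_k)\mathbf y_{k',a'}$ is an IV of server $k$. The server subtracts the sum and obtains the last $d$ entries of $\mathbf y_{k,a}$. The first $v$ entries then follow from its IVs $[\mathbf I\ \ \mathbf Z_k]\,\mathbf y_{k,a}$.

All steps are linear in $\mathbf Y$, and $M$ symbols deliver $vM'$ columns. The gain is $vM'd/M$, which equals (1). If $qN_0$ divides $N$, rotating the labels between batches also gives every server exactly $N/q$ columns. This proves Proposition 2. ∎

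*Proof of Proposition 4:* We first show that, with high probability, the linear map
$$p\;\longmapsto\;\big(p(\mathbf x\mathbf G_k)\big)_{k\in\mathcal Q} \tag{4}$$
is injective for every $\mathcal Q$. Here $p$ is a homogeneous polynomial of degree $j$ in $m$ variables, and $\mathbf x$ is a row of $v$ variables. The maximal minors of (4) are polynomials in the entries of the $\mathbf G_k$. By the Schwartz–Zippel lemma, it suffices to exhibit one injective instance.

Split $[m]$ into $b=\lceil m/\lfloor v/j\rfloor\rceil$ groups of size at most $\lfloor v/j\rfloor$. Since $\lfloor v/j\rfloor\ge v/(2j)$, we have $j\le b\le3j/\mu$, and hence
$$\binom bj\le(3e/\mu)^j\le q .$$
For each choice of $j$ groups, let one $\mathbf G_k$ select $v$ coordinates that include these groups. A monomial of degree $j$ involves at most $j$ groups, so its coefficient can be read from some component of (4). This instance is injective.

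Now let server $k$ act as one virtual server for each row $(1,\mathbf z)$ in the row space of $\mathbf G_k=[\mathbf I\ \ \mathbf Z_k]$. Suppose that a polynomial of degree at most $j$ vanishes at all of the resulting points $\mathbf z\in\mathbb F^{m-1}$, and let $p$ be its homogenization of degree $j$. Then $p(\mathbf x\mathbf G_k)$ vanishes whenever $x_1=1$. For $|\mathbb F|>j$ it is therefore the zero polynomial, and injectivity of (4) gives $p=0$.

We can consequently pick points that are unisolvent for degree at most $j-1$, and extend them to a list that is unisolvent for degree at most $j$. These are the only properties that the general scheme needs when $(v,d)$ is replaced by $(1,m-1)$. Run on the virtual servers, it delivers $\binom{m+j-2}{j-1}$ columns with $\binom{m+j-1}{j}$ symbols. The gain is $dj/(m+j-1)$. ∎

### D. Proofs of Propositions 1 and 3

Fix a set $\mathcal Q$. Linear identities remain valid over an extension field, so we take $\mathbb F$ to be algebraically closed in both proofs.

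*Proof of Proposition 1:* Identify each column with a polynomial $y_i(x)$ of degree less than $m$, in such a way that the IVs are evaluations $y_i(\alpha)$. For uncoded storage, do this by interpolating the entries of the column at $m$ distinct points.

Each multicast symbol is a sum of at most $v$ expressions of the form $\sum_i c_i\,y_i(\alpha)$, one for each point $\alpha$ of its sender. There are at most $vt$ such expressions. If $vt<Nd$, they all vanish on some nonzero tuple $(w_1,\dots,w_N)$ of polynomials of degree less than $d$.

Choose $i$ with $w_i\ne0$. Let $p$ be a nonzero polynomial of degree at most $v$ that vanishes at the points of the reducer of column $i$. For the output $(pw_1,\dots,pw_N)$, all multicast symbols are zero, and so are all IVs of that reducer. Column $i$ is nonzero, so decoding fails. Hence $vt\ge Nd$. ∎

For Proposition 3, we show that a policy with gain close to $s$ must contain matrices that nearly obey the commutation rules of partial derivatives. The following lemma, proved in the Appendix, limits how well these rules can hold on a small set of points.

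**Lemma 1.** Let $\boldsymbol\Lambda_1,\dots,\boldsymbol\Lambda_s$ be diagonal $t\times t$ matrices, and let $j\ge1$. Suppose that the points $\mathbf z_\tau=(\boldsymbol\Lambda_\beta(\tau,\tau))_{\beta\in[s]}$, for $\tau\in[t]$, take fewer than $\binom{s+j}{s}$ distinct values. For any $t\times t$ matrices $\mathbf P_1,\dots,\mathbf P_s$, the $st\times st$ matrix $\mathbf E$ with blocks
$$\mathbf E_{\alpha\beta}=\mathbf P_\alpha\boldsymbol\Lambda_\beta-\boldsymbol\Lambda_\beta\mathbf P_\alpha-\delta_{\alpha\beta}\mathbf I$$
has rank at least $(2^{1/j}-1)t$.

*Proof of Proposition 3:* By enlarging row spaces, we may assume that every $\mathbf G_k$ has rank $v$. After a generic change of basis in $\mathbb F^m$ and a change of basis at each server, we have $\mathbf G_k=[\mathbf I\ \ \mathbf Z_k]$ for all $k\in\mathcal Q$.

*Step 1: Decoding identities.* Let $\sigma(\tau)$ be the sender of symbol $\tau$, and let $\rho(i)$ be the reducer of column $i$. There are matrices $\mathbf S_1,\dots,\mathbf S_v\in\mathbb F^{t\times N}$ such that symbol $\tau$ equals
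$$\sum_{a,i}\mathbf S_a(\tau,i)\,(\mathbf G_{\sigma(\tau)}\mathbf Y)(a,i).$$
For $c\in[d]$, let $\mathbf B_c(i,\tau)$ be the coefficient of symbol $\tau$ in the formula by which $\rho(i)$ decodes $\mathbf Y(v+c,i)$. Define
$$\boldsymbol\Lambda_{ab}=\operatorname{diag}\big(\mathbf Z_{\sigma(\tau)}(a,b)\big)_{\tau\in[t]},\qquad \boldsymbol\Lambda'_{ab}=\operatorname{diag}\big(\mathbf Z_{\rho(i)}(a,b)\big)_{i\in[N]}.$$
For an $N\times t$ matrix $\mathbf R$, put $\langle\mathbf R\rangle_{ab}=\mathbf R\boldsymbol\Lambda_{ab}-\boldsymbol\Lambda'_{ab}\mathbf R$. This operation multiplies entry $(i,\tau)$ by $(\mathbf Z_{\sigma(\tau)}-\mathbf Z_{\rho(i)})(a,b)$, so any two such operations commute.

Fix $i$. Let the last $d$ rows $\mathbf Y''$ of $\mathbf Y$ be arbitrary, and set the first $v$ rows equal to $-\mathbf Z_{\rho(i)}\mathbf Y''$. The IVs of $\rho(i)$ vanish, while those of $\sigma(\tau)$ equal $(\mathbf Z_{\sigma(\tau)}-\mathbf Z_{\rho(i)})\mathbf Y''$. Comparing the coefficients of $\mathbf Y''(b,i')$ in the decoding formula gives entry $(i,i')$ of the identity
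$$\mathbf H_{cb}\,\mathbf S=\delta_{bc}\mathbf I_N, \tag{5}$$
where
$$\mathbf H_{cb}=\big[\langle\mathbf B_c\rangle_{1b}\ \cdots\ \langle\mathbf B_c\rangle_{vb}\big],\qquad \mathbf S=\big[\mathbf S_1^{\mathsf T}\ \cdots\ \mathbf S_v^{\mathsf T}\big]^{\mathsf T}.$$
The $vt\times N$ matrix $\mathbf S$ therefore has rank $N$. Thus $\eta:=vt-N\ge0$, which proves $g\le s$.

From now on, assume $d\ge2$.

*Step 2: Relating senders and reducers.* Let $\hat{\boldsymbol\Lambda}_{ab}=\mathbf I_v\otimes\boldsymbol\Lambda_{ab}$ and $\boldsymbol\Delta_{ab}=\mathbf S\boldsymbol\Lambda'_{ab}-\hat{\boldsymbol\Lambda}_{ab}\mathbf S$. We claim that
$$\operatorname{rank}\boldsymbol\Delta_{ab}\le(v+2)\eta . \tag{6}$$

Choose $c\ne b$, and put $\mathbf J=\mathbf H_{cc}$ and $\mathbf R=\langle\mathbf B_c\rangle_{ab}$. By (5), $\mathbf H_{cb}$ has rank at most $\eta$, and hence so does its block $\mathbf R$. Block $a'$ of the matrix $\mathbf J\hat{\boldsymbol\Lambda}_{ab}-\boldsymbol\Lambda'_{ab}\mathbf J$ is
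$$\big\langle\langle\mathbf B_c\rangle_{a'c}\big\rangle_{ab}=\langle\mathbf R\rangle_{a'c}=\mathbf R\boldsymbol\Lambda_{a'c}-\boldsymbol\Lambda'_{a'c}\mathbf R .$$
The columns of this matrix thus lie in $\operatorname{im}\mathbf R+\sum_{a'}\boldsymbol\Lambda'_{a'c}\operatorname{im}\mathbf R$, which has dimension at most $(v+1)\eta$. Since $\mathbf J\mathbf S=\mathbf I_N$, we have
$$\mathbf J\boldsymbol\Delta_{ab}=-(\mathbf J\hat{\boldsymbol\Lambda}_{ab}-\boldsymbol\Lambda'_{ab}\mathbf J)\,\mathbf S
\qquad\text{and}\qquad \dim\ker\mathbf J=\eta .$$
This proves (6).

*Step 3: Approximate derivatives.* Define the $s$ matrices $\mathbf P_{a'c}=\mathbf S_{a'}\mathbf B_c$. Form $\mathbf E$ as in Lemma 1, with block rows indexed by $(a',c)$ and block columns by $(a,b)$. We have
$$\mathbf P_{a'c}\boldsymbol\Lambda_{ab}-\boldsymbol\Lambda_{ab}\mathbf P_{a'c}=\mathbf S_{a'}\langle\mathbf B_c\rangle_{ab}+(\mathbf S_{a'}\boldsymbol\Lambda'_{ab}-\boldsymbol\Lambda_{ab}\mathbf S_{a'})\mathbf B_c .$$
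Accordingly, $\mathbf E=\mathbf E_1+\mathbf E_2$, where:

- $\mathbf E_1$ is the $d\times d$ array of blocks $\mathbf S\mathbf H_{cb}-\delta_{bc}\mathbf I_{vt}$. Each block annihilates $\operatorname{im}\mathbf S$ by (5), so $\operatorname{rank}\mathbf E_1\le d\eta$.
- $\mathbf E_2$ is the $d\times s$ array of blocks $\boldsymbol\Delta_{ab}\mathbf B_c$. By (6), $\operatorname{rank}\mathbf E_2\le ds(v+2)\eta$.

It follows that $\operatorname{rank}\mathbf E\le4s^2\eta$. The points $\mathbf Z_{\sigma(\tau)}$ take at most $q$ values, so Lemma 1 gives $4s^2\eta\ge(2^{1/j}-1)t\ge t(\ln2)/j$. Therefore
$$1-\frac gs=\frac{\eta}{vt}\ge\frac{\ln2}{4vs^2j}\ge\frac1{6vs^2j},$$
which is (2). ∎

## IV. Concluding Remarks

For a fixed number $m$ of row blocks, the best gain of linear shuffling tends to $\mu(1-\mu)m^2$ as the number of non-straggling servers grows. A random MDS code approaches this value, while Reed–Solomon storage with any amount of repetition cannot pass $\mu m$. The outer code of a concatenated scheme can thus supply multicasting opportunities that its MDS property does not reveal.

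The upper bounds do not cover nonlinear shuffles, or shuffles that split symbols over a subfield as in [10]. The two constants in (3) differ by a polynomial in $m$, so the number of servers needed to reach a fixed fraction of the limit is not determined here. We also leave open whether the order $\log q$ in Proposition 4 is the best that linear shuffles can achieve with the random code.

## Appendix

We prove Lemma 1. Ranks do not change under field extension, so $\mathbb F$ may be taken algebraically closed. Let $\Pi_i$ be the space of polynomials of degree at most $i$ in $z_1,\dots,z_s$. Let a polynomial $p$ act on tuples of $s+1$ vectors in $\mathbb F^t$ by
$$p\cdot\big(\mathbf x;(\mathbf u_\alpha)_\alpha\big)=\Big(p(\boldsymbol\Lambda)\mathbf x;\ \big(p(\boldsymbol\Lambda)\mathbf u_\alpha+(\partial_\alpha p)(\boldsymbol\Lambda)\mathbf x\big)_\alpha\Big).$$
By the product rule, this makes $(\mathbb F^t)^{s+1}$ a module over the polynomial ring. For a subspace $\mathcal W$, write $\Pi_i\mathcal W$ for the span of all $p\cdot\mathbf w$ with $p\in\Pi_i$ and $\mathbf w\in\mathcal W$.

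Let $\mathcal U=\{(\mathbf x;(\mathbf P_\alpha\mathbf x)_\alpha):\mathbf x\in\mathbb F^t\}$. The identity
$$z_\beta\cdot\big(\mathbf x;(\mathbf P_\alpha\mathbf x)_\alpha\big)=\big(\boldsymbol\Lambda_\beta\mathbf x;(\mathbf P_\alpha\boldsymbol\Lambda_\beta\mathbf x)_\alpha\big)-\big(\mathbf 0;(\mathbf E_{\alpha\beta}\mathbf x)_\alpha\big)$$
shows that $\dim\Pi_1\mathcal U\le t+\operatorname{rank}\mathbf E$. Choose a nonzero subspace $\mathcal W\subseteq\mathcal U$ that minimizes $\lambda=\dim\Pi_1\mathcal W/\dim\mathcal W$. Then $\lambda\le1+(\operatorname{rank}\mathbf E)/t$, so the lemma follows from
$$2\dim\mathcal W\;\le\;\dim\Pi_j\mathcal W\;\le\;\lambda^j\dim\mathcal W. \tag{7}$$

*Upper bound in (7):* This is the argument of [12]. For any polynomials $p_1,p_2,\dots$, put $\mathcal W_l=p_1\mathcal W+\dots+p_l\mathcal W$, with $\mathcal W_0=0$. Let $\mathcal W'=\{\mathbf w\in\mathcal W:p_l\mathbf w\in\mathcal W_{l-1}\}$. Then
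$$\dim\mathcal W_l-\dim\mathcal W_{l-1}=\dim\mathcal W-\dim\mathcal W'.$$
Multiplication by $p_l$ maps $\Pi_1\mathcal W$ onto $\Pi_1\mathcal W_l/\Pi_1\mathcal W_{l-1}$, and its kernel contains $\Pi_1\mathcal W'$. By the minimality of $\lambda$,
$$\dim\Pi_1\mathcal W_l-\dim\Pi_1\mathcal W_{l-1}\le\dim\Pi_1\mathcal W-\dim\Pi_1\mathcal W'\le\lambda(\dim\mathcal W-\dim\mathcal W').$$
Summing gives $\dim\Pi_1\mathcal W_l\le\lambda\dim\mathcal W_l$. Taking the $p_l$ to be a basis of $\Pi_i$ yields $\dim\Pi_{i+1}\mathcal W\le\lambda\dim\Pi_i\mathcal W$. The upper bound follows by induction on $i$.

*Lower bound in (7):* Let $\Omega_1=[t]$. Given a nonempty set $\Omega_l\subseteq[t]$, let $f_l$ be a nonzero polynomial of least degree that vanishes at $\mathbf z_\tau$ for all $\tau\in\Omega_l$. There are fewer than $\dim\Pi_j$ distinct points, so $1\le\deg f_l\le j$.

Some partial derivative $h_l=\partial_{\alpha_l}f_l$ is nonzero. Otherwise $f_l$ would be a square, since $\mathbb F$ is algebraically closed of characteristic two, and its square root would contradict minimality. Define
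$$\Omega_{l+1}=\{\tau\in\Omega_l:h_l(\mathbf z_\tau)=0\},\qquad\Gamma_l=\Omega_l\setminus\Omega_{l+1}.$$
By minimality of the degree, $\Gamma_l$ is nonempty. The sequence therefore ends with the empty set.

Let $\mathcal X$ be the space of first components of the elements of $\mathcal W$. Since $\mathcal W\subseteq\mathcal U$, we have $\dim\mathcal X=\dim\mathcal W$. Let $\mathcal X_l$ consist of the vectors in $\mathcal X$ that vanish on $\Omega_l$. Let $\mathcal N_l$ consist of the elements of $\Pi_j\mathcal W$ whose $s+1$ components all vanish on $\Omega_l$. Restriction to $\Gamma_l$ has kernel $\mathcal X_l$ on $\mathcal X_{l+1}$, and kernel $\mathcal N_l$ on $\mathcal N_{l+1}$.

Take $\mathbf w\in\mathcal W$ with first component $\mathbf x\in\mathcal X_{l+1}$. Since $\mathbf x$, $f_l$ and $h_l$ all vanish on $\Omega_{l+1}$, both $h_l\mathbf w$ and $f_l\mathbf w$ belong to $\mathcal N_{l+1}$. On $\Gamma_l$:

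- $h_l\mathbf w$ has first component $h_l(\boldsymbol\Lambda)\mathbf x$;
- $f_l\mathbf w$ has first component zero, and its component indexed by $\alpha_l$ is $h_l(\boldsymbol\Lambda)\mathbf x$.

The diagonal entries of $h_l(\boldsymbol\Lambda)$ are nonzero on $\Gamma_l$. Hence, on the restriction of $\mathcal N_{l+1}$ to $\Gamma_l$, the projection to the first component has both image and kernel of dimension at least $\dim\mathcal X_{l+1}-\dim\mathcal X_l$. Thus
$$\dim\mathcal N_{l+1}-\dim\mathcal N_l\ge2(\dim\mathcal X_{l+1}-\dim\mathcal X_l).$$
Summing over $l$ proves the lower bound in (7). ∎
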